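# A short proof of the local maximum principle for control problems with integral equations on a variable time interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dmitruk and Osmolovskii found necessary conditions for an extended weak minimum in a control problem with a Volterra equation on a nonfixed time interval and with endpoint, state and mixed constraints. We give a short proof of their theorem under the same assumptions: the data are smooth near the closure of the graph of the reference process, the control gradients of the active mixed constraints are positively–linearly independent, and the state constraints are inactive at the endpoints. Ekeland's principle is applied to the cube root of a quadratic penalty, and the residuals of the constraints serve as multipliers. One needle variation and Gronwall's inequality bound them uniformly. No abstract multiplier rule, implicit function theorem or finitely additive measure is needed.

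*Mathematics Subject Classification.* Primary: 49K21; Secondary: 49K15.

*Key words and phrases.* Volterra equation, extended weak minimum, local maximum principle, state constraints, mixed constraints, Ekeland's principle.

## 1. Introduction

The extension of the maximum principle from ordinary differential equations (ODEs) to Volterra equations began with Vinokurov [17] and was continued by Bakke [1], Carlson [6] and others. De la Vega [9] allowed a free terminal time, and Bonnans, de la Vega and Dupuis [3, 4] treated state constraints. Dmitruk and Osmolovskii studied state and mixed constraints on a fixed interval in [10], and a variable interval without such constraints in [11]. Their result for the problem with all these features was formulated in [12] and proved in [13, Theorem 3.1]. It is the subject of this paper.

The proof in [13] is the only one we know. It passes to a wider class of integral systems on a fixed interval, shows that the linearized equality constraints have a closed range, and invokes a multiplier rule in Banach spaces. The multipliers of the mixed constraints then lie in $L_\infty^*$, and a separate theorem is needed to exclude their singular parts. The adjoint variables first appear as measures and are brought to their final form by a further analysis.

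The proof below avoids these steps. We write the state equation in differentiated form and penalize it together with all the other constraints. The approximate multipliers are then ordinary functions, and the multiplier of the state equation is the adjoint variable itself. Two estimates let us pass to the limit. The first, (22), is where the cube root enters; it handles the state constraints. The second, (23), handles the mixed constraints and the state equation together. Apart from basic real analysis, we use only Ekeland's principle and weak-* compactness.

Several ingredients come from earlier work. The change of time is the one used in [11, 13], and it goes back to Dubovitskii and Milyutin. Penalizing the dynamics is due to Balakrishnan [2]. Applying Ekeland's principle [14] to a penalty with a shifted cost is classical; see Clarke [7]. The closest arguments of this kind known to us are those of Bourdin [5] for ODEs and Moon [15] for Volterra equations. They treat state constraints through distance functions and have no mixed constraints. Approximate multipliers for mixed constraints in ODE problems are studied by Moreira and de Oliveira [16]. Lemma 4.1 is a variant of the uniform independence estimate [13, Lemma 6.2]; compare also [8]. Taking a power of a function before applying Ekeland's principle is familiar from the theory of error bounds [18]. Our contribution is the way these devices are combined in Section 5.

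Sections 2 and 3 state the problem and the theorem. Section 4 transfers the problem to a fixed interval, Section 5 constructs the multipliers, and Section 6 derives the conditions of the theorem from the Euler–Lagrange equation.

## 2. The problem on a variable time interval (Problem A)

The state $x(t)\in\mathbb R^n$ is continuous, the control $u(t)\in\mathbb R^r$ is measurable and essentially bounded, and they satisfy

$$x(t)=x(t_0)+\int_{t_0}^t f(t,s,x(s),u(s))\,ds,\qquad t\in[t_0,t_1]. \tag{1}$$

The times $t_0<t_1$ are not fixed. With $p=(t_0,x(t_0),t_1,x(t_1))$, *Problem A* is

$$J=\varphi_0(p)\to\min, \tag{2}$$

$$\varphi_i(p)\le0\quad(i=1,\dots,d),\qquad \eta(p)=0, \tag{3}$$

$$F(t,x(t),u(t))\le0,\qquad G(t,x(t),u(t))=0\qquad\text{a.e.}, \tag{4}$$

$$\Phi(t,x(t))\le0\qquad\text{for all }t. \tag{5}$$

Here $\eta,F,G,\Phi$ are column vectors and inequalities are componentwise. Multipliers will be row vectors. The function $f$ is $C^2$ on an open set $\mathcal R$, the functions $\varphi_i,\eta$ are $C^1$ on an open set $\mathcal P$, and $F,G,\Phi$ are $C^1$ on an open set $\mathcal Q$. We write $f_t$ and $f_s$ for the derivatives of $f$ in its first (outer) and second (inner) time arguments.

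**Assumption RMC.** At each point of $\mathcal Q$ where $F\le0$ and $G=0$, the relations $h\ge0$, $hF=0$, $hF_u+mG_u=0$ imply $h=0$, $m=0$.

This is the positive–linear independence of the control gradients of the active mixed constraints.

**Definition 2.1.** A pair $(x,u)$ on $[t_0,t_1]$ is an *admissible process* if it satisfies (1) and (3)–(5), the points $(t,s,x(s),u(s))$ with $s\le t$ lie almost everywhere in a compact subset of $\mathcal R$, and the points $(t,x(t),u(t))$ lie almost everywhere in a compact subset of $\mathcal Q$.

In [13] the compactness requirement is spelled out for $\mathcal R$ and used tacitly for $\mathcal Q$. The last comment in Section 6 shows that the theorem is false without it.

**Definition 2.2.** An admissible process $(x^0,u^0)$ on $[a,b]$ gives an *extended weak minimum* if there is $\varepsilon_0>0$ with the following property. If $(x,u)$ is admissible on $[t_0,t_1]$, and some Lipschitz bijection $\theta:[a,b]\to[t_0,t_1]$ makes each of

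$$|\theta(\tau)-\tau|,\qquad|\dot\theta(\tau)-1|,\qquad|x(\theta(\tau))-x^0(\tau)|,\qquad|u(\theta(\tau))-u^0(\tau)|$$

less than $\varepsilon_0$ (the second and fourth almost everywhere), then $J(x,u)\ge J(x^0,u^0)$.

## 3. Local maximum principle in Problem A

Fix such a process, with endpoint vector $p^0$. As in [13], assume that

$$\Phi_k(a,x^0(a))<0,\qquad\Phi_k(b,x^0(b))<0\qquad\text{for all }k. \tag{6}$$

The multipliers are:

- vectors $\alpha=(\alpha_0,\dots,\alpha_d)$ and $\beta$;
- bounded measurable vector functions $h(t)$ and $m(t)$;
- functions of bounded variation $\psi_x(t)\in\mathbb R^n$, $\psi_t(t)\in\mathbb R$ and $\mu(t)=(\mu_k(t))$, which are left continuous on $(a,b)$ and continuous at $a$ and $b$, with $\mu(a)=0$.

Put $l=\sum_{i=0}^d\alpha_i\varphi_i+\beta\eta$ and

$$H(t,s,x,u)=\psi_x(t)f(t,s,x,u)+\int_t^b\psi_x(\tau)f_t(\tau,s,x,u)\,d\tau, \tag{7}$$

$$\overline H(t,s,x,u)=H(t,s,x,u)-h(t)F(s,x,u)-m(t)G(s,x,u)-\dot\mu(t)\Phi(s,x), \tag{8}$$

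$$R(t)=\int_a^tf_t(t,s,x^0(s),u^0(s))\,ds. \tag{9}$$

The functions $H$, $\overline H$ and their partial derivatives are evaluated at $(t,t,x^0(t),u^0(t))$, and the derivatives of $l$ at $p^0$. The symbol $\dot\mu\,dt$ means the measure $d\mu$. Thus, for example,

$$\overline H_s\,dt=\Big(\psi_xf_s+\int_t^b\psi_x(\tau)f_{ts}(\tau,t,x^0(t),u^0(t))\,d\tau-hF_t-mG_t\Big)dt-d\mu\,\Phi_t .$$

**Theorem 3.1** (Dmitruk and Osmolovskii [13]). *Let Assumption RMC hold, and let $(x^0,u^0)$ give an extended weak minimum in Problem A and satisfy (6). Then there are multipliers of the above classes that satisfy:*

a) *nonnegativity:* $\alpha\ge0$, $h\ge0$, $d\mu\ge0$;

b) *nontriviality:* $|\alpha|+|\beta|+\sum_k\mu_k(b)>0$;

c) *complementary slackness:* $\alpha_i\varphi_i(p^0)=0$ *for* $i\ge1$, $\;d\mu_k\,\Phi_k(t,x^0(t))=0$, *and* $h_iF_i(t,x^0(t),u^0(t))=0$ *a.e.;*

d) *the adjoint equation and transversality conditions in $x$:*

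$$-d\psi_x=\overline H_x\,dt,\qquad\psi_x(a)=l_{x_0},\qquad-\psi_x(b)=l_{x_1};$$

e) *the adjoint equation and transversality conditions in $t$:*

$$-d\psi_t=\overline H_s\,dt-d\psi_x\,R,\qquad\psi_t(a)=l_{t_0},\qquad-\psi_t(b)=l_{t_1}-\psi_x(b)R(b);$$

f) *stationarity in the control:* $\overline H_u=0$ *a.e.;*

g) *the energy evolution law:* $H+\psi_t=0$ *a.e.*

The nontriviality condition in [13] has the additional nonnegative term $\sum_i\int h_i\,dt$, so it follows from b).

## 4. The problem on a fixed time interval

Write $f(t,s,\cdot)=f(s,s,\cdot)+\int_s^tf_t(\tau,s,\cdot)\,d\tau$ and apply Fubini's theorem. This shows that (1) holds if and only if $x$ is Lipschitz and

$$\dot x(t)=f(t,t,x(t),u(t))+\int_{t_0}^tf_t(t,s,x(s),u(s))\,ds\quad\text{a.e.} \tag{10}$$

The same argument, applied to $f_t$, shows that $R$ is Lipschitz and

$$\dot R(t)=f_t(t,t,x^0(t),u^0(t))+\int_a^tf_{tt}(t,s,x^0(s),u^0(s))\,ds\quad\text{a.e.} \tag{11}$$

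**Change of time.** We now regard $t$ as a function of $\tau\in[a,b]$. Let $W$ be the space of triples $w=(t,x,u)$ on $[a,b]$ with $z=(t,x)$ Lipschitz and $u\in L_\infty$. Set $p=(z(a),z(b))$ and $\omega=(\dot t,\dot x,u)$. An element $w$ is determined by $z(a)$ and $\omega\in L_\infty$, which can be prescribed freely. We use two norms on $W$:

$$\|w\|=\max\{|z(a)|,\ \operatorname{ess\,sup}|\omega|\},\qquad\|w\|_1=|z(a)|+\int_a^b|\omega|\,d\tau .$$

The reference process corresponds to $w^0(\tau)=(\tau,x^0(\tau),u^0(\tau))$. The ball $B=\{w:\|w-w^0\|\le\rho\}$ is convex, and it is complete in the metric of $\|\cdot\|_1$. Define

$$
\begin{aligned}
R_w(\tau)&=\int_a^\tau f_t(t(\tau),w(\sigma))\,\dot t(\sigma)\,d\sigma,\\
D(w)(\tau)&=\dot x(\tau)-\dot t(\tau)\big(f(t(\tau),w(\tau))+R_w(\tau)\big).
\end{aligned}\tag{12}
$$

Take $\rho\le1/2$ so small that, for $w$ in a neighborhood of $B$, the arguments of all the data stay in fixed compact subsets of their domains. For $w\in B$ the map $t(\cdot)$ is increasing and bi-Lipschitz, and $D(w)=0$ is equation (10) for the pair $(x\circ t^{-1},u\circ t^{-1})$. Apply Definition 2.2 with $\theta=t(\cdot)$. For small $\rho$ it shows that $w^0$ solves the problem

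$$
\begin{gathered}
\varphi_0(p)\to\min,\qquad w\in B,\\
\varphi_i(p)\le0\ \ (i\ge1),\quad\eta(p)=0,\quad\Phi(z)\le0,\quad F(w)\le0,\quad G(w)=0,\quad D(w)=0.
\end{gathered}\tag{13}
$$

Below, $C$ denotes various constants that do not depend on $w\in B$, on $\tau$, or on the parameter $\varepsilon$ of Section 5.

**Linearization.** The map $g=(F,G,D)$ is continuously differentiable near $B$, from $(W,\|\cdot\|)$ to $L_\infty$. With $f_w=(f_s,f_x,f_u)$, we have

$$D'(w)\bar w=\dot{\bar x}-(f+R_w)\dot{\bar t}-\dot t\Big(f_t\bar t+f_w\bar w+\bar t\int_a^\tau f_{tt}\,\dot t\,d\sigma+\int_a^\tau\big(f_{tw}\bar w\,\dot t+f_t\dot{\bar t}\,\big)d\sigma\Big). \tag{14}$$

Outside the integrals, $f$ and its derivatives are taken at $(t(\tau),w(\tau))$ and the other functions at $\tau$. Inside, they are taken at $(t(\tau),w(\sigma))$ and at $\sigma$. Separating the terms that contain $\bar\omega(\tau)$, we get

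$$g'(w)\bar w=A_w\bar\omega+K_w\bar w,\qquad A_w=\begin{pmatrix}0&0&F_u\\0&0&G_u\\-f-R_w&I&-\dot t f_u\end{pmatrix},$$

where

$$|A_w(\tau)|\le C,\qquad|(K_w\bar w)(\tau)|\le C\Big(|\bar z(a)|+\int_a^\tau|\bar\omega|\,d\sigma\Big). \tag{15}$$

If $w_j,w\in B$ and $\|w_j-w\|_1\to0$, then for each fixed $\bar w\in W$

$$z_j\to z\ \text{ uniformly},\qquad g(w_j)\to g(w)\ \text{ and }\ g'(w_j)\bar w\to g'(w)\bar w\ \text{ in }L_2. \tag{16}$$

This follows from dominated convergence, since every subsequence contains a further one along which $\omega_j\to\omega$ a.e.

Put $A^0=A_{w^0}$. Assumption RMC is used only in the next lemma.

**Lemma 4.1.** *There is $c>0$ such that, for almost all $\tau$ and all rows $\lambda=(h,m,\psi)$ with $h\ge0$,*

$$|\lambda A^0(\tau)|-\lambda g(w^0)(\tau)\ge5c|\lambda|. \tag{17}$$

*Proof.* Almost all values of $w^0$ lie in a compact set $\Gamma\subset\mathcal Q$ on which $F\le0$ and $G=0$. By RMC, the continuous function $|hF_u+mG_u|-hF$ is positive on the compact set $\Gamma\times\{h\ge0,\ |h|+|m|=1\}$. By homogeneity,

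$$|h|+|m|\le C\big(|hF_u+mG_u|-hF\big)\quad\text{on }\Gamma\quad\text{whenever }h\ge0.$$

The last two blocks of $\lambda A^0$ are $\psi$ and $hF_u+mG_u-\psi f_u$, so $|\psi|+|hF_u+mG_u|\le C|\lambda A^0|$. Since $\lambda g(w^0)=hF\le0$, inequality (17) follows. ∎

We decrease $\rho$ once more, so that for all $w\in B$

$$|A_w-A^0|\le c,\qquad|g(w)-g(w^0)-g'(w^0)(w-w^0)|\le c\rho\qquad\text{a.e.} \tag{18}$$

This is possible because $A_w$ is continuous and $g$ is differentiable at $w^0$ in the norm $\|\cdot\|$. From now on $\rho$ is fixed.

## 5. Lagrange multipliers rule

We use Ekeland's principle [14] in the following form. *Let $\Theta\ge0$ be a continuous function on a complete metric space, and let $\Theta(y^0)\le\varepsilon^2$ with $\varepsilon>0$. Then there is a point $y_\varepsilon$ with $\operatorname{dist}(y_\varepsilon,y^0)\le\varepsilon$ that minimizes $\Theta+\varepsilon\operatorname{dist}(\cdot,y_\varepsilon)$.*

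**Proposition 5.1.** *There exist $\alpha\ge0$, $\beta$, finite measures $d\mu_k\ge0$ on $[a,b]$, and $\lambda=(h,m,\psi_x)\in L_\infty$ with $h\ge0$, such that*

$$|\alpha|+|\beta|+\sum_k\int_a^bd\mu_k=1, \tag{19}$$

*condition* c) *holds, and the Lagrange function*

$$L(w)=l(p)+\int_a^bd\mu\,\Phi(z)+\int_a^b\lambda\,g(w)\,d\tau$$

*satisfies $L'(w^0)=0$.*

*Proof.* **Step 1. Approximate multipliers.** For $0<\varepsilon<1$ and $w\in B$, form the residuals

$$\alpha_0=\big(\varphi_0(p)-\varphi_0(p^0)+\varepsilon^3\big)^+,\qquad\alpha_i=\varphi_i(p)^+,\qquad\beta=\eta(p),$$

$$\nu=\Phi(z)^+,\qquad\lambda=\big(F(w)^+,G(w),D(w)\big).$$

They are written as rows, and $^+$ denotes the componentwise positive part. Define the penalty

$$P(w)=|\alpha|^2+|\beta|^2+\int_a^b\big(|\nu|^2+|\lambda|^2\big)\,d\tau .$$

Since $w^0$ solves (13), we have $P>0$ on $B$ and $P(w^0)=\varepsilon^6$. By (16), $P$ is continuous on $(B,\|\cdot\|_1)$. Ekeland's principle, applied to $P^{1/3}$, gives a point $w_\varepsilon\in B$ that minimizes $P^{1/3}(w)+\varepsilon\|w-w_\varepsilon\|_1$ over $B$ and satisfies

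$$\|w_\varepsilon-w^0\|_1\le\varepsilon. \tag{20}$$

From here on, $\alpha,\beta,\nu,\lambda$ denote the residuals at $w_\varepsilon$. Let $L_\varepsilon$ be the Lagrange function with these multipliers and $d\mu=\nu\,d\tau$. The function $y\mapsto(y^+)^2$ has the continuous derivative $2y^+$, so $P'(w_\varepsilon)=2L_\varepsilon'(w_\varepsilon)$. Differentiating along segments in $B$, we obtain

$$L_\varepsilon'(w_\varepsilon)(w-w_\varepsilon)\ge-\tfrac32\,\varepsilon\,P(w_\varepsilon)^{2/3}\,\|w-w_\varepsilon\|_1,\qquad w\in B. \tag{21}$$

Put

$$N=|\alpha|+|\beta|+\sum_k\int_a^b\nu_k\,d\tau,\qquad M=\operatorname{ess\,sup}|\lambda|.$$

Then $0<N+M\le C$. Each $\nu_k$ is bounded by $C$ and has Lipschitz constant at most $C$. It is therefore at least $\frac12\max\nu_k$ on an interval of length $\max\nu_k/C$. This gives $(\max\nu_k)^2\le CN$, and hence $\int\nu_k^2\,d\tau\le CN^{3/2}$. The other terms of $P(w_\varepsilon)$ are at most $C(N+M)^2$. Thus $P(w_\varepsilon)\le C(N+M)^{3/2}$, and (21) yields

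$$L_\varepsilon'(w_\varepsilon)(w-w_\varepsilon)\ge-C\varepsilon(N+M)\,\|w-w_\varepsilon\|_1,\qquad w\in B. \tag{22}$$

**Step 2. A uniform bound.** We claim that, for small $\varepsilon$,

$$M\le CN. \tag{23}$$

Let $e(\tau)=(\lambda A^0)^{\mathsf T}/|\lambda A^0|$, with $e=0$ where $\lambda A^0=0$, and put

$$\xi=\omega^0-\rho e-\omega_\varepsilon,\qquad\text{so that }\ |\xi|\le2\rho\le1.$$

By (15), (18) and (20), for small $\varepsilon$,

$$|A^0(\omega^0-\omega_\varepsilon)-g(w^0)+g(w_\varepsilon)|\le c\rho+C\varepsilon\le2c\rho .$$

Also $\lambda g(w_\varepsilon)=|\lambda|^2\ge0$ and $\lambda g(w^0)\le0$. Since $\rho\le1$, it follows that

$$\lambda A^0(\omega^0-\omega_\varepsilon)\le\rho\,\lambda g(w^0)+2c\rho|\lambda|.$$

Using (18) and then (17), we get, almost everywhere,

$$\lambda A_{w_\varepsilon}\xi\le\lambda A^0\xi+2c\rho|\lambda|\le\rho\big(\lambda g(w^0)-|\lambda A^0|\big)+4c\rho|\lambda|\le-c\rho|\lambda|. \tag{24}$$

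Now take $[s,s+\delta]\subset[a,b]$. Define the needle variation $\bar w$ by $\bar z(a)=0$, with $\bar\omega=\xi$ on $[s,s+\delta]$ and $\bar\omega=0$ elsewhere. Then $w_\varepsilon+\bar w\in B$ and $\max|\bar z|\le\|\bar w\|_1\le\delta$. The endpoint and state constraint terms of $L_\varepsilon'(w_\varepsilon)\bar w$ are therefore at most $C\delta N$. By (15), the function $K_{w_\varepsilon}\bar w$ vanishes before $s$ and is bounded by $C\delta$ after $s$. So (22) and (24) give

$$-C\varepsilon(N+M)\delta\le L_\varepsilon'(w_\varepsilon)\bar w\le-c\rho\int_s^{s+\delta}|\lambda|\,d\tau+C\delta\Big(N+\int_s^b|\lambda|\,d\tau\Big).$$

Divide by $\delta$ and let $\delta\to0$. At every Lebesgue point $s<b$ of $|\lambda|$,

$$|\lambda(s)|\le C\Big(N+\varepsilon M+\int_s^b|\lambda|\,d\tau\Big).$$

Gronwall's inequality gives $M\le C(N+\varepsilon M)$, which proves (23) for small $\varepsilon$. In particular, $N>0$.

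**Step 3. Passage to the limit.** Divide all the multipliers by $N$, keeping the notation. Then (22) holds with $N=1$ and $M\le C$. Along some sequence $\varepsilon\to0$, the vectors $\alpha,\beta$ converge, the measures $\nu_k\,d\tau$ converge weakly-* to measures $d\mu_k$, and $\lambda$ converges weakly-* in $L_\infty$. The signs are preserved. So is the normalization (19), because $\int\nu_k\,d\tau\to\int d\mu_k$. Let $L$ be the Lagrange function of the limit multipliers.

By (15) and (20), $|L_\varepsilon'(w_\varepsilon)(w^0-w_\varepsilon)|\le C\varepsilon$. Taking $w=w^0+\bar w$ with $\|\bar w\|\le\rho$ in (22), we get $L_\varepsilon'(w_\varepsilon)\bar w\ge-C\varepsilon$. By (16), the left side tends to $L'(w^0)\bar w$. Hence $L'(w^0)\bar w\ge0$ on a ball about the origin, that is, $L'(w^0)=0$.

Finally, by the definition of the residuals, the quantities

$$\alpha_i\varphi_i\ \ (i\ge1),\qquad\int_a^b\nu_k\Phi_k\,d\tau,\qquad\int_a^bh_iF_i\,d\tau$$

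are nonnegative at $w_\varepsilon$. By (16), their limits $\alpha_i\varphi_i$, $\int d\mu_k\,\Phi_k$ and $\int h_iF_i\,d\tau$ are nonnegative at $w^0$. There $\varphi_i,\Phi_k,F_i\le0$, while the multipliers are nonnegative. This gives c). ∎

## 6. Analysis of the Euler–Lagrange equation and proof of Theorem 3.1

We need the du Bois-Reymond lemma in the following form.

**Lemma 6.1.** *Let $q\in L_\infty$, and let $d\gamma$ be a finite vector measure on $[a,b]$ with no atoms at $a$ and $b$. Suppose that*

$$c_0y(a)+c_1y(b)+\int_a^bq\,\dot y\,d\tau=\int_a^bd\gamma\;y$$

*for all Lipschitz $y$. Then, after a change on a null set, $q$ has bounded variation, is left continuous on $(a,b)$ and continuous at $a$ and $b$, and satisfies*

$$-dq=d\gamma,\qquad q(a)=c_0,\qquad-q(b)=c_1.$$

*Proof.* Put $\tilde q(\tau)=c_0-\int_{[a,\tau)}d\gamma$. Integration by parts turns the hypothesis into

$$(c_1+\tilde q(b))\,y(b)+\int_a^b(q-\tilde q)\,\dot y\,d\tau=0.$$

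Since $y(b)$ and $\dot y\in L_\infty$ can be chosen independently, $\tilde q(b)=-c_1$ and $q=\tilde q$ a.e. ∎

**Proof of Theorem 3.1.** Take the multipliers of Proposition 5.1. By c) and (6), the measures $d\mu_k$ vanish near $a$ and $b$. So the functions $\mu_k(t)=\int_{[a,t)}d\mu_k$ belong to the required class, and a)–c) hold.

At $w^0$ we have $\dot t=1$ and $R_{w^0}=R$. By (11), formula (14) becomes

$$D'(w^0)\bar w=\frac d{d\tau}\big(\bar x-R\bar t\,\big)-\big(f\dot{\bar t}+f_w\bar w\big)-\int_a^\tau\big(f_t\dot{\bar t}+f_{tw}\bar w\big)\,d\sigma .$$

Multiply by $\psi_x$, integrate over $[a,b]$, and change the order of integration in the last term. By (7), the last two terms together give $-\int(H\dot{\bar t}+H_s\bar t+H_x\bar x+H_u\bar u)\,d\tau$. Hence the Euler–Lagrange equation $L'(w^0)\bar w=0$ reads

$$l'(p^0)\bar p+\int_a^b\Big(\psi_x\frac d{d\tau}\big(\bar x-R\bar t\,\big)-H\dot{\bar t}\,\Big)d\tau=\int_a^b\big(\overline H_s\bar t+\overline H_x\bar x+\overline H_u\bar u\big)\,d\tau. \tag{25}$$

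*The $u$-component.* Taking $\bar t=0$ and $\bar x=0$ gives f).

*The $x$-component.* Take $\bar t=0$ and $\bar u=0$. Lemma 6.1, with $q=\psi_x$ and $d\gamma=\overline H_x\,d\tau$, gives the required regularity of $\psi_x$ and condition d).

*The $t$-component.* Take $\bar x=0$ and $\bar u=0$, and integrate the term with $\psi_x$ by parts. Since $R(a)=0$, we obtain

$$l_{t_0}\bar t(a)+\big(l_{t_1}-\psi_x(b)R(b)\big)\bar t(b)-\int_a^bH\dot{\bar t}\,d\tau=\int_a^b\big(\overline H_s\,d\tau-d\psi_x\,R\big)\,\bar t .$$

By Lemma 6.1 with $q=-H$, the function $-H$ coincides almost everywhere with a function $\psi_t$ of the required class that satisfies e). This coincidence is condition g). ∎

**Comments.**

1. The cube root is needed only for the state constraints. With the usual square root, the error in (21) would involve the $L_2$ norm of $\nu$. That norm may be much larger than the $L_1$ norm, which is the one preserved in the limit.

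2. The term $d\psi_x\,R$ and the correction $\psi_x(b)R(b)$ in e), which have no counterpart for ODEs, both come from the single expression $\bar x-R\bar t$ in (25).

3. The requirement on $\mathcal Q$ in Definition 2.1 cannot be dropped. Take $f=u_1$, the endpoint constraints $t_0=0$ and $t_1=1$, the cost $J=x(t_1)-x(t_0)$, and the single mixed constraint $u_1u_2=0$ on $\mathcal Q=\{u_2>0\}$. Assumption RMC holds, and $J=0$ whenever the constraints are satisfied. For $x^0=0$ and $u^0(t)=(0,t)$, conditions d) and f) give $t\,m(t)=-\alpha_0$. Since $m$ is bounded, $\alpha_0=0$. Then g) and e) give $\psi_t=0$ and $\beta=0$, so all the multipliers vanish.
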